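# FOLDING ARCHETYPE CHANNELS INTO A SINGLE GEOMETRY VIA MATROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional edge models explain a link as a sum of channels. In the Archetypal Compositional Edge model (ACE), each of $K$ channels is weighted by shared membership in one archetype and measures distance with that archetype deleted. We ask whether such channels can act as independent geometries. Allowing each channel to delete a set of archetypes of a fixed size, we prove a dichotomy. If the deleted sets are the bases of a matroid, all channels fold into one Euclidean distance model, and no choice of parameters improves on constant odds by more than $O(1)$ nats per edge on expanders. Every other family of sets fits an infinite family of expanders with arbitrarily small loss. ACE is on the matroid side, and its folded dimension is $K-2$, one less than that of the distance model with the same number of parameters. On every connected graph with $m$ edges, maximum degree $\Delta$ and conductance $\phi$, its loss per edge is at least $\log(m/\Delta^2)-(K-2)(\log(1/\phi)+21)$, and the coefficient $K-2$ is optimal. This bound extends the sparse-cut consequence of the sphere separator theorem from exact representations to arbitrary likelihood fits. It implies that ACE needs $\Theta(\log N)$ archetypes on expanders with $N$ nodes, whereas a non-matroid family fits every graph with $2\Delta+2$.

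## 1 INTRODUCTION

Networks often superimpose several kinds of ties. Two people may be linked because they share a workplace or because they share a household, and these relations need not be aligned. Even when each relation is a disjoint union of small cliques, their union can be an expander. A model that assigns every edge to one of several mechanisms therefore promises to fit structure that no single low-dimensional geometry can hold.

Latent distance models use a single geometry (Hoff et al., 2002). AICoG places it on the simplex through the Aitchison distance and is equivalent to a Euclidean distance model (Aitchison, 1982; Nakis et al., 2026). ACE replaces this distance by $K$ channels, one per archetype (Anonymous, 2026). Its authors prove that the channels retain information lost by the full distance and that their sum has no finite bilinear representation. These results distinguish ACE from other decoders as a function, but they do not say which graphs it can fit. We ask: *can the channels act as independent geometries, and if not, how many dimensions do they amount to?*

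The question arises from a coupling particular to ACE. The membership that weights one channel is a position coordinate in every other channel. A node can move without changing its position in one channel, but the move changes that channel's relative weight. To isolate this coupling, we let each channel delete a set of archetypes and be weighted by shared membership in that set. AICoG deletes the empty set, and ACE deletes the singletons.

We show that the basis exchange axiom decides the question. **(i)** For every matroid, we construct an explicit map that folds all channels into one distance model. For ACE it is a single pass of bubble sort. **(ii)** We bound the likelihood of every folded model in terms of conductance, with no restriction on memberships or activities. **(iii)** We show that every non-matroid family contains two independent channels and fits some expanders perfectly in the limit. **(iv)** We determine the optimal loss on grids up to an additive constant, and the number of archetypes ACE needs on expanders up to a constant factor.

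## 2 RELATED WORK

Work on the capacity of node embeddings has concentrated on exact reconstruction. Logistic factorizations of rank $2\Delta+1$ reconstruct every graph of maximum degree $\Delta$ (Chanpuriya et al., 2020), and distance models with two positions per node do at least as well (Nakis et al., 2025). With one position per node, dimension $O(\Delta^2\log N)$ suffices (Frankl & Maehara, 1988), while packing arguments give qualitative obstructions (Labarthe, 2026). The closest quantitative obstructions are the separator and spectral theorems for intersection graphs of balls (Miller et al., 1997; Spielman & Teng, 2007), which give conductance $O(N^{-1/d})$ at bounded degree in dimension $d$. They require every edge to join intersecting balls, whereas a likelihood fit may give every edge a small probability and may use activities of either sign. Our bound covers all such fits and recovers the rate $N^{-1/d}$ at bounded loss. Its proof borrows the smallest-ball device of Har-Peled (2011) and the $\ell_1$ Poincaré inequality (Linial et al., 1995). A second line studies random graphs whose distance takes minima over coordinates. Such graphs can lack small separators (Lengler & Todorović, 2017), and Kaufmann et al. (2024) classify the min–max distance functions for which this happens. Theirs is the nearest precedent for our dichotomy, but it concerns independent uniform positions and one weight per node. Here positions are optimized, and they determine the channel weights. Our fold adapts the retraction of a building onto an apartment (Abramenko & Brown, 2008) using the greedy algorithm (Edmonds, 1971), and the converse uses the description of matroid polytopes by Gelfand et al. (1987).

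## 3 PROPOSED ANALYSIS

**Preliminaries.** Throughout, $G=(V,E)$ is a connected simple graph with $N\ge2$ nodes, $m$ edges and maximum degree $\Delta$. Its conductance is
$$\phi=\min_{\emptyset\ne U\subsetneq V}\frac{e(U,V\setminus U)}{\min\{\operatorname{vol}U,\operatorname{vol}(V\setminus U)\}}\in(0,1],$$
where $e$ counts crossing edges and $\operatorname{vol}$ sums degrees. An *expander family* has $N\to\infty$, bounded $\Delta$, and $\phi$ bounded away from zero. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Edge odds $\Lambda_{ij}>0$ have Bernoulli loss per edge
$$\mathcal L=\frac1m\Big[\sum_{ij\in E}\log(1+\Lambda_{ij}^{-1})+\sum_{ij\notin E}\log(1+\Lambda_{ij})\Big],\tag{1}$$
with sums over unordered pairs of distinct nodes. This is the ACE objective without its prior. Constant odds $1/N$ give $\mathcal L=\log N+O(1)$.

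A *distance model* of dimension $d$ has odds $e^{h_{ij}}$, where
$$h_{ij}=r_i+r_j-\|\mathbf x_i-\mathbf x_j\|,\qquad \mathbf x_i\in\mathbb R^d,\quad r_i\in\mathbb R.\tag{2}$$
The infimum of its loss is denoted $\mathcal L^\star_d(G)$.

**Channel families.** Node $i$ has an activity $\gamma_i\in\mathbb R$ and a composition $\mathbf z_i$ in the open simplex $\mathcal S^{K-1}$. A *channel family* is a nonempty family $\mathcal F$ of $s$-element subsets of $[K]=\{1,\dots,K\}$, where $0\le s\le K-2$. We set
$$d=K-s-1.$$
Let $\|\mathbf v\|_\circ$ be the Euclidean norm of $\mathbf v$ after its mean is subtracted, and let $z^S=\prod_{k\in S}z_k$. Deleting the archetypes in $S$ leaves the Aitchison distance $D_S(\mathbf z,\mathbf z')=\|(\log\mathbf z-\log\mathbf z')_{[K]\setminus S}\|_\circ$. The channels and odds of the $\mathcal F$-model are
$$M_S(\mathbf z,\mathbf z')=z^Sz'^Se^{-D_S(\mathbf z,\mathbf z')},\qquad \Lambda_{ij}=e^{\gamma_i+\gamma_j}\sum_{S\in\mathcal F}M_S(\mathbf z_i,\mathbf z_j).\tag{3}$$
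The infimum of its loss is denoted $\mathcal L^\star_{\mathcal F}(G)$. Letting one channel dominate recovers any distance model of dimension $d$ as a limit (Appendix A), so
$$\mathcal L^\star_{\mathcal F}(G)\le\mathcal L^\star_d(G).\tag{4}$$

We call $\mathcal F$ *matroidal* if it is the set of bases of a matroid. That is, for $S,S'\in\mathcal F$ and $k\in S\setminus S'$, some $k'\in S'\setminus S$ satisfies $(S\setminus\{k\})\cup\{k'\}\in\mathcal F$. AICoG is the family $\{\emptyset\}$, with $d=K-1$. ACE is the family of all singletons, with $K\ge3$ and $d=K-2$. Both are matroidal.

**Folding the channels.** Each channel measures distance in its own $d$-dimensional space. For a matroid, these spaces can be superimposed. Let $\mu(\mathbf z)=\max_{S\in\mathcal F}z^S$.

**Theorem 3.1** (Folding)**.** *Let $\mathcal F$ be matroidal. There are a map $\mathbf f:\mathcal S^{K-1}\to\mathbb R^d$ and a partition of the simplex into $T\le|\mathcal F|(d+1)!$ types such that*
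$$\max_{S\in\mathcal F}M_S(\mathbf z,\mathbf z')\le\mu(\mathbf z)\mu(\mathbf z')\,e^{-\|\mathbf f(\mathbf z)-\mathbf f(\mathbf z')\|}\tag{5}$$
*for all $\mathbf z,\mathbf z'$, with equality when they have the same type. For AICoG, $T=1$. For ACE, $T\le2^{K-1}$, and $\mathbf f(\mathbf z)$ is the isometric log-ratio vector of the $K-1$ parts*
$$\min\Big\{z_a,\ \max_{b>a}z_b\Big\},\qquad a=1,\dots,K-1.$$

The proof is in Appendix A. Taking $\mathbf x_i=\mathbf f(\mathbf z_i)$ and $r_i=\gamma_i+\log\mu(\mathbf z_i)$ in (2) gives
$$\Lambda_{ij}\le|\mathcal F|\,e^{h_{ij}}\ \text{ for all pairs},\qquad \Lambda_{ij}\ge e^{h_{ij}}\ \text{ for pairs of the same type}.\tag{6}$$
The channels can therefore suppress links between types, but they cannot raise any odds by more than a factor $|\mathcal F|$ above those of a single geometry. The number of types does not grow with $N$, which limits what suppression can gain.

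**Corollary 3.2** (Replacement by one geometry)**.** *Consider a matroidal model with loss $\mathcal L$, and let $W=\max\{1,\frac1{2m}\sum_{i,j\in V}\Lambda_{ij}\}$, with diagonal terms given by (3). Then*
$$\mathcal L^\star_d(G)\le\mathcal L+\log(|\mathcal F|\,TW)+1.$$

Thus, on any graph, an ACE fit with total odds $O(m)$ can be replaced by a distance model of dimension $K-2$ at a cost of $O(K)$ nats per edge.

**Conductance limits the likelihood.** The next result makes no assumption on the odds. The difficulty is that a large activity lets a node pay for long edges, so the graph need not be drawn with short ones.

**Theorem 3.3** (Conductance bound)**.** *For every matroidal $\mathcal F$ and every graph $G$,*
$$\mathcal L^\star_{\mathcal F}(G)\ \ge\ \log\frac m{\Delta^2}-d\Big(\log\frac1\phi+18\Big)-\log(|\mathcal F|\,T).\tag{7}$$
*For distance models the last term vanishes. For ACE,*
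$$\mathcal L^\star_{\mathrm{ACE}}(G)\ \ge\ \log\frac m{\Delta^2}-(K-2)\Big(\log\frac1\phi+21\Big).\tag{8}$$

On a regular graph, the best constant odds have loss at most $\log(m/\Delta^2)+2$. Each folded dimension is therefore worth at most $\log(1/\phi)+O(1)$ nats per edge to ACE, however large the graph is. The proof, in Appendix B, uses only (6).

**Independent channels.** The matroid hypothesis cannot be weakened.

**Theorem 3.4** (Matroid dichotomy)**.** *Fix a channel family $\mathcal F$.*

*(a) If $\mathcal F$ is matroidal, then $\mathcal L^\star_{\mathcal F}(G)=\log N+O(1)$ along every expander family.*

*(b) Otherwise, $\mathcal L^\star_{\mathcal F}(G)=0$ whenever $G$ is the line graph of a bipartite graph. These graphs include a $4$-regular expander family.*

The proof is in Appendix C. The graphs in (b) are the workplace and household networks of the introduction: each node carries two labels, and two nodes are linked when either label agrees. It follows that a non-matroidal family admits no bounds of the form (6) in any fixed dimension with any fixed number of types.

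Adding channels can also make a model much weaker. With $K=4$, the two channels $\{1,2\}$ and $\{3,4\}$ have optimal loss zero on these expanders. Adding the other four pairs produces a matroid and raises the optimal loss to $\log N+O(1)$.

## 4 RESULTS & DISCUSSION

We now evaluate the bounds on grids and expanders. The proofs are in Appendix D.

**Grids and the lost dimension.** Let $G_{\ell,q}$ be the nearest-neighbour grid on $[\ell]^q$.

**Theorem 4.1** (Optimal loss on grids)**.** *For fixed $q\ge1$ and matroidal $\mathcal F$, as $\ell\to\infty$,*
$$\mathcal L^\star_{\mathcal F}(G_{\ell,q})=(q-d)^+\log\ell+O(1).$$

Hence the coefficient of $\log(1/\phi)$ in Theorem 3.3 is optimal for every matroid. On the grid of dimension $K-1$, AICoG has bounded optimal loss. ACE, with the same $NK$ free parameters, has optimal loss $\frac{\log N}{K-1}+O(1)$. In this sense its explanations cost exactly one dimension.

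**Expanders and the number of archetypes.** The linear dependence on $K$ in (8) is also of the right order.

**Theorem 4.2** (Archetypes needed on expanders)**.** *For every graph $G$,*
$$\mathcal L^\star_{\mathrm{ACE}}(G)\le\Big(\log N-\frac{K-2}{32\Delta^2}\Big)^++2.$$
*Consequently, along any expander family and for fixed $\varepsilon\in(0,1)$, the least $K$ with $\mathcal L^\star_{\mathrm{ACE}}(G)\le(1-\varepsilon)\log N$ is $\Theta(\log N)$.*

**A family that fits every graph.** Leaving the matroid class removes the dependence on $N$. The odds remain a sum of channels, so the exact channel-removal formulas of Anonymous (2026) still apply.

**Proposition 4.3** (Paired archetypes)**.** *Let $K=2\Delta+2$, and let $\mathcal F$ consist of the complements of $\{1,2\},\{3,4\},\dots,\{K-1,K\}$. Then $\mathcal L^\star_{\mathcal F}(G)=0$ for every graph of maximum degree at most $\Delta$.*

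**Likelihood against ranking.** Ranking metrics can miss the lost dimension. With three archetypes, ACE can rank every edge of $G_{\ell,2}$ above every non-edge, using vanishing differences in odds (Appendix D). Its reconstruction AUC is then one, although Theorem 4.1 shows that its loss is always at least $\frac12\log N-O(1)$.

## 5 CONCLUSION & LIMITATIONS

Channels that delete a fixed number of archetypes fold into one geometry exactly when the deleted sets are the bases of a matroid. ACE folds into dimension $K-2$, and conductance gives a sharp limit on its likelihood. Our numerical constants are not optimized, and (8) is vacuous at the sizes of the ACE benchmarks. It also weakens when degrees are very uneven. The lower bounds concern likelihood and, as the last example shows, need not hold for AUC. The perfect fits use unbounded parameters, so they establish capacity but do not address regularized training or generalization.

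## A PROOF OF THE FOLDING RESULT

*Proof of Theorem 3.1.* The complements of the members of $\mathcal F$ are the bases of the dual matroid, which has rank $n=d+1$. In this proof, bases, rank $\operatorname{rk}$ and closure $\operatorname{cl}$ refer to the dual. Fix an ordered basis $b_1,\dots,b_n$.

For $\mathbf u\in\mathbb R^K$ and a spanning set $X\subseteq[K]$, let $X_t=\{k\in X:u_k\le t\}$. Define $\mathbf P^X(\mathbf u)\in\mathbb R^n$ by
$$P^X_a(\mathbf u)=\min\big\{t:\ b_a\in\operatorname{cl}(X_t\cup\{b_1,\dots,b_{a-1}\})\big\}=\min_Y\max_{k\in Y}u_k.\tag{9}$$
Here $Y$ ranges over the subsets of $X$ with $b_a\in\operatorname{cl}(Y\cup\{b_1,\dots,b_{a-1}\})$. The set $X$ qualifies and the empty set does not. Thus $\mathbf P^X$ is finite and continuous, and $\mathbf P^X\ge\mathbf P:=\mathbf P^{[K]}$ coordinatewise.

**Rearrangement.** Adding $b_1,\dots,b_n$ to $X_t$ one at a time raises the rank exactly $n-\operatorname{rk}X_t$ times. Hence
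$$\#\{a:P^X_a(\mathbf u)\le t\}=\operatorname{rk}X_t\qquad\text{for all }t.\tag{10}$$
For a basis $B$ we have $\operatorname{rk}B_t=|B_t|$, so $\mathbf P^B(\mathbf u)$ is a rearrangement of $\mathbf u_B$.

Now scan $[K]$ in nondecreasing order of $u_k$, keeping each element that preserves independence. The resulting basis $B^\star$ satisfies $|B^\star_t|=\operatorname{rk}[K]_t$ for all $t$. By (10), $\mathbf P(\mathbf u)$ is a rearrangement of $\mathbf u_{B^\star}$. Since $\mathbf P^B\ge\mathbf P$, the basis $B^\star$ minimizes $\sum_{k\in B}u_k$. For $\mathbf u=\log\mathbf z$, $S\in\mathcal F$ and $B=[K]\setminus S$, we obtain
$$\|\mathbf P^B(\mathbf u)-\mathbf P(\mathbf u)\|_\circ\le\|\mathbf P^B(\mathbf u)-\mathbf P(\mathbf u)\|_1=\sum_{k\in B}u_k-\sum_{k\in B^\star}u_k=\log\frac{\mu(\mathbf z)}{z^S}.\tag{11}$$

**Contraction.** Let $\mathbf u'=\log\mathbf z'$. Cut the segment from $\mathbf u$ to $\mathbf u'$ into finitely many pieces so that the order of the coordinates, including ties, is constant on the interior of each. By (9), (10) and continuity, $\mathbf P^B$ acts on each piece as a fixed permutation of the coordinates in $B$. Permutations preserve $\|\cdot\|_\circ$, and lengths add along a segment. Therefore
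$$\|\mathbf P^B(\mathbf u)-\mathbf P^B(\mathbf u')\|_\circ\le\|(\mathbf u-\mathbf u')_B\|_\circ=D_S(\mathbf z,\mathbf z').$$
Combining this with (11) at both endpoints gives
$$\|\mathbf P(\mathbf u)-\mathbf P(\mathbf u')\|_\circ\le D_S(\mathbf z,\mathbf z')+\log\frac{\mu(\mathbf z)}{z^S}+\log\frac{\mu(\mathbf z')}{z'^S}.$$
Let $\mathbf f(\mathbf z)$ be the centred vector $\mathbf P(\log\mathbf z)$, written in an orthonormal basis of the sum-zero subspace of $\mathbb R^n$. Exponentiating proves (5).

**Types.** Assign to $\mathbf z$, as its type, one ordered basis $(k_1,\dots,k_n)$ with $\mathbf P(\mathbf u)=(u_{k_1},\dots,u_{k_n})$. There are at most $|\mathcal F|\,n!$ types. Suppose $\mathbf z$ and $\mathbf z'$ share a type, and let $S$ be the complement of that basis. Then $z^S=\mu(\mathbf z)$, $z'^S=\mu(\mathbf z')$ and $D_S(\mathbf z,\mathbf z')=\|\mathbf f(\mathbf z)-\mathbf f(\mathbf z')\|$. Channel $S$ thus attains equality in (5).

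In the two special cases take $b_a=a$. For AICoG, $\mathbf P$ is the identity. For ACE, every set of $K-1$ elements is a basis. A set $Y$ then qualifies in (9) exactly when it contains $a$ or contains $\{a+1,\dots,K\}$, so
$$P_a(\mathbf u)=\min\Big\{u_a,\max_{b>a}u_b\Big\}.$$
This is a pass of bubble sort that starts at $u_K$, carries the larger entry at each comparison, and discards the final carry. The outcomes of its $K-1$ comparisons determine a type, so $T\le2^{K-1}$. □

*Proof of Corollary 3.2.* Use the distance model with odds $e^{h_{ij}}/(TW)$. By (6), each edge term of (1) increases by at most $\log(|\mathcal F|TW)$.

The Laplacian kernel is positive semidefinite, so $e^{h_{ij}}=\langle\mathbf v_i,\mathbf v_j\rangle$ for some vectors $\mathbf v_i$. Cauchy–Schwarz over the types and (6) give
$$\sum_{i,j\in V}e^{h_{ij}}=\Big\|\sum_i\mathbf v_i\Big\|^2\le T\sum_{\text{types }\tau}\Big\|\sum_{i\text{ of type }\tau}\mathbf v_i\Big\|^2\le T\sum_{i,j\in V}\Lambda_{ij}\le2mTW.$$
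Since $\log(1+t)\le t$, the non-edges contribute at most $1$ to the new loss. □

*Proof of (4).* Fix a distance model and a set $S\in\mathcal F$. Identify $\mathbb R^d$ with the sum-zero vectors supported on $[K]\setminus S$. Put $\mathbf z_i=\operatorname{softmax}(t\mathbf 1_S+\mathbf x_i)$ and $\gamma_i=r_i-\log z_i^S$. Channel $S$ contributes exactly $e^{h_{ij}}$ to the odds. Every other $S'\in\mathcal F$ has $z_i^{S'}/z_i^S=O(e^{-t})$, so its contribution vanishes as $t\to\infty$. □

## B CONDUCTANCE AND LIKELIHOOD

Fix odds that satisfy (6) with $T$ types. Give node $i$ the weight $\pi_i=\deg(i)/(2m)\le\Delta/(2m)$. For any numbers $a_i$,
$$\frac1m\sum_{ij\in E}(a_i+a_j)=2\sum_i\pi_ia_i.$$
Define
$$L_1=\frac1m\sum_{ij\in E}h_{ij}^-,\qquad L_0=\frac1m\sum_{\substack{ij\notin E\\ \text{same type}}}\log(1+e^{h_{ij}}).$$
By (6), $\log(1+\Lambda_{ij}^{-1})\ge h_{ij}^--\log|\mathcal F|$, and therefore
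$$\mathcal L\ge L_1+L_0-\log|\mathcal F|.\tag{12}$$

Write $\mathbb B(\mathbf o,R)$ for a closed ball, and associate with node $i$ the ball $\mathbb B_i=\mathbb B(\mathbf x_i,r_i^+)$. The distance between $\mathbb B_i$ and $\mathbb B_j$ is
$$g_{ij}=(\|\mathbf x_i-\mathbf x_j\|-r_i^+-r_j^+)^+\le h_{ij}^-.$$
Set
$$\Gamma=\frac1m\sum_{ij\in E}g_{ij},\qquad \zeta=\Big(\frac{T\Delta^2(L_0+2)}m\Big)^{1/d}.$$

The first two lemmas show that nodes confined to a small region must mostly have very negative activities. The third shows that conductance confines most nodes to such a region.

**Lemma B.1** (Packing)**.** *Let $R>0$, and let $I$ be the set of nodes whose ball meets $\mathbb B(\mathbf o,R)$. Then*
$$\sum_{i\in I}\pi_i\min\{r_i^+,R\}\le\tfrac12+5R\zeta.$$

*Proof.* Discard the nodes with $r_i\le0$, and put $\rho_i=\min\{r_i,R\}$. Shrink $\mathbb B_i$ towards a point of $\mathbb B_i\cap\mathbb B(\mathbf o,R)$ to obtain a ball $\mathbb B(\mathbf y_i,\rho_i)\subseteq\mathbb B_i$ with $\|\mathbf y_i-\mathbf o\|\le2R$. Call $\mathbb B(\mathbf y_i,\rho_i/2)$ the *core* of $i$. All cores lie in $\mathbb B(\mathbf o,5R/2)$. Since $\|\mathbf x_i-\mathbf y_i\|\le r_i-\rho_i$, two nodes with intersecting cores satisfy
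$$h_{ij}\ge\rho_i+\rho_j-\|\mathbf y_i-\mathbf y_j\|\ge\min\{\rho_i,\rho_j\}.$$

Order the nodes by nondecreasing $\rho_i$. Let $k_i$ count the later non-neighbours of $i$ that have its type and whose cores meet its core. Since $\log(1+e^h)\ge h$, we have $\sum_ik_i\rho_i\le mL_0$. The nodes with $k_i>\Delta L_0$ therefore satisfy $\sum\rho_i\le m/\Delta$, and they contribute at most $\frac12$.

Among the remaining nodes of one type, any point lies in at most $1+\Delta+\Delta L_0\le\Delta(L_0+2)$ cores. To see this, take the earliest such node $i$: each of the others is adjacent to $i$ or counted by $k_i$. Comparing volumes and summing over the remaining nodes gives
$$\sum\rho_i^d\le T\Delta(L_0+2)(5R)^d,\qquad\text{so}\qquad\sum\pi_i\rho_i^d\le(5R\zeta)^d.$$
Hölder's inequality yields $\sum\pi_i\rho_i\le5R\zeta$. □

**Lemma B.2** (Crowding)**.** *For every $\mathbf o$ and every $R\ge d$,*
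$$\sum_{i:\ \|\mathbf x_i-\mathbf o\|\le R}\pi_ie^{-r_i^-}\le(45R\zeta/d)^{d/2}.$$

*Proof.* The ball $\mathbb B(\mathbf o,R)$ is covered by at most $(1+2R/d)^d\le(3R/d)^d$ balls of radius $d$. The nodes in the sum can thus be partitioned into $J\le T(3R/d)^d$ cells, each of one type and of diameter at most $2d$.

Put $a_i=e^{-r_i^-}\le1$ and $A_Q=\sum_{i\in Q}a_i$ for a cell $Q$. Within a cell,
$$\log(1+e^{h_{ij}})\ge\log(1+e^{-2d}a_ia_j)\ge\tfrac12e^{-2d}a_ia_j.$$
Ordered pairs of equal or adjacent nodes contribute at most $2\Delta A_Q$ to $A_Q^2$. Summing over the other pairs gives
$$\sum_Q\big((A_Q-2\Delta)^+\big)^2\le4e^{2d}mL_0.$$
By Cauchy–Schwarz, $\sum_QA_Q\le2\Delta J+2e^d\sqrt{JmL_0}$.

With $\nu=\Delta^2J/m$, the sum in the lemma is therefore at most $\nu+e^d\sqrt{\nu L_0}$. It is also at most $1$, so in all cases it is at most $\sqrt\nu+e^d\sqrt{\nu L_0}$. The square of this quantity is at most
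$$2e^{2d}\nu(L_0+2)\le2(3e^2R\zeta/d)^d\le(45R\zeta/d)^d.\qquad\square$$

**Lemma B.3** (Concentration)**.** *There is a point $\mathbf o$ such that, for every $R>0$,*
$$\pi\{i:\|\mathbf x_i-\mathbf o\|>R\}\le\frac{16(\Gamma+1)}{\phi R}+\frac{320\zeta}\phi.$$

*Proof.* Any Euclidean vectors $\mathbf v_i$ satisfy
$$\phi\sum_{i,j\in V}\pi_i\pi_j\|\mathbf v_i-\mathbf v_j\|\le\frac1m\sum_{ij\in E}\|\mathbf v_i-\mathbf v_j\|.\tag{13}$$
For indicators of sets this follows from the definition of $\phi$. It extends to real values by integrating over level sets, and to vectors by averaging over one-dimensional projections.

Let $\mathbb B(\mathbf o,R_0)$ be a smallest ball containing points $\mathbf x_i$ of total weight at least $\frac12$, and translate so that $\mathbf o=\mathbf 0$. Fix $R>0$ with $R\ge R_0$. Define
$$\boldsymbol\xi(\mathbf x)=\begin{cases}\mathbf x,&\|\mathbf x\|\le2R,\\ (4R-\|\mathbf x\|)^+\,\mathbf x/\|\mathbf x\|,&\|\mathbf x\|>2R.\end{cases}$$
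This map is continuous, and its radial and tangential stretches are at most one, so it is $1$-Lipschitz. Consider the pseudometric
$$\psi(\mathbf x,\mathbf y)=\|\boldsymbol\xi(\mathbf x)-\boldsymbol\xi(\mathbf y)\|+\big|\min\{\|\mathbf x\|,2R\}-\min\{\|\mathbf y\|,2R\}\big|.$$
It has three properties:

1. $\psi(\mathbf x,\mathbf y)\le2\min\{\|\mathbf x-\mathbf y\|,4R\}$.
2. $\psi(\mathbf x,\mathbf y)=0$ if both points lie outside $\mathbb B(\mathbf 0,4R)$.
3. $\psi(\mathbf x,\mathbf y)\ge\min\{\|\mathbf x-\mathbf y\|,R\}$ if $\|\mathbf x\|\le R$. The first term gives this when $\|\mathbf y\|\le2R$, and the second gives it otherwise.

Let $c_i=\min\{r_i^+,4R\}$ if $\mathbb B_i$ meets $\mathbb B(\mathbf 0,4R)$, and let $c_i=0$ otherwise. Passing through a closest pair of points of $\mathbb B_i$ and $\mathbb B_j$, properties 1 and 2 give
$$\psi(\mathbf x_i,\mathbf x_j)\le2(c_i+g_{ij}+c_j).$$
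Apply (13) to both terms of $\psi$, and apply Lemma B.1 at radius $4R$. This yields
$$\frac1R\sum_{i,j\in V}\pi_i\pi_j\psi(\mathbf x_i,\mathbf x_j)\le\eta(R):=\frac{2(\Gamma+1)}{\phi R}+\frac{80\zeta}\phi.\tag{14}$$

The points in $\mathbb B(\mathbf 0,R)$ have weight at least $\frac12$. Pairing them, in both orders, with the points outside $\mathbb B(\mathbf 0,2R)$ and using property 3 shows that
$$\pi\{i:\|\mathbf x_i\|>2R\}\le\eta(R)\qquad(R\ge R_0,\ R>0).$$

If $R_0>0$, minimality implies that the points at distance less than $R_0$ from any given $\mathbf x_i$ have weight below $\frac12$. Property 3 then bounds the left side of (14) at $R=R_0$ from below by $\frac14$. Since $\eta$ is decreasing, $\eta(R)\ge\frac14$ for $R\le R_0$. Thus $\pi\{i:\|\mathbf x_i\|>2R\}\le4\eta(R)$ for every $R>0$. Replacing $R$ by $R/2$ proves the lemma. □

*Proof of Theorem 3.3.* Take $\mathbf o$ from Lemma B.3, and set
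$$R_1=\frac{16(\Gamma+d)}\phi\ge16d,\qquad w=\frac d2\log\frac d{45R_1\zeta}.$$
We claim that
$$L_1\ge\Gamma+2w-10d.\tag{15}$$
Since $L_1\ge\Gamma$, we may assume $w>0$. We have $e^{-2w/d}=45R_1\zeta/d\ge720\zeta/\phi$, so Lemma B.3 gives
$$\pi\{i:\|\mathbf x_i-\mathbf o\|>R_1e^{t/d}\}\le2e^{-t/d}\qquad(0\le t\le2w).\tag{16}$$

**Negative activities.** For $0\le t\le w$, combine (16) with Markov's inequality and Lemma B.2 at radius $R_1e^{t/d}$:
$$\pi\{i:r_i^-\le w-t\}\le2e^{-t/d}+e^{w-t}e^{-w+t/2}=2e^{-t/d}+e^{-t/2}.$$
Integrating over $t$ gives $\sum_i\pi_i(w-r_i^-)^+\le2d+2\le4d$. Equivalently,
$$\sum_i\pi_i\min\{r_i^-,w\}\ge w-4d.\tag{17}$$

**Positive activities.** Let $R=R_1e^{2w/d}=d/(45\zeta)$, and note that $R\ge w$. Use Lemma B.1 for the nodes within distance $R$ of $\mathbf o$, and (16) for the others:
$$\sum_i\pi_i\min\{r_i^+,w\}\le\frac12+\frac d9+2we^{-2w/d}\le\frac12+\frac d9+\frac de\le d.\tag{18}$$

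**Edge costs.** Every pair satisfies
$$h_{ij}^-\ge g_{ij}+\sum_{v\in\{i,j\}}\big(\min\{r_v^-,w\}-\min\{r_v^+,w\}\big).$$
Indeed, if either activity is at least $w$, the sum is nonpositive and $h_{ij}^-\ge g_{ij}$ suffices. Otherwise the sum is at most $-r_i-r_j$, and $h_{ij}^-\ge\|\mathbf x_i-\mathbf x_j\|-r_i-r_j$ suffices. Averaging over the edges and using (17) and (18) proves (15).

**Conclusion.** By the definitions of $w$, $R_1$ and $\zeta$,
$$2w=\log\frac m{T\Delta^2}-d\log\frac{720}\phi-d\log\Big(1+\frac\Gamma d\Big)-\log(L_0+2).$$
Now $d\log(1+\Gamma/d)\le\Gamma$ and $\log(L_0+2)\le L_0+d$. Since $11+\log720<18$, (15) gives
$$L_1+L_0\ge\log\frac m{T\Delta^2}-d\Big(\log\frac1\phi+18\Big).$$
Together with (12), this proves (7). For ACE, $|\mathcal F|T\le K2^{K-1}\le e^{3(K-2)}$ when $K\ge3$, which proves (8). □

## C FAMILIES THAT ARE NOT MATROIDS

*Proof of Theorem 3.4.* For (a), the lower bound follows from (7) and $m\ge N/2$. The upper bound follows from (4) with constant odds $1/N$.

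For (b), we use the following theorem of Gelfand et al. (1987). A nonempty family of $s$-subsets of $[K]$ is matroidal if and only if every edge of the convex hull of its indicator vectors is parallel to some $\mathbf e_k-\mathbf e_{k'}$.

If $\mathcal F$ is not matroidal, some edge of this polytope therefore joins sets $S,S'$ with $|S\setminus S'|=|S'\setminus S|\ge2$. Choose $\mathbf c\in\mathbb R^K$ exposing this edge. Then $S$ and $S'$ are exactly the members of $\mathcal F$ of largest $\mathbf c$-weight. Pick distinct $a,b\in S\setminus S'$ and distinct $a',b'\in S'\setminus S$.

The nodes of the line graph of a bipartite graph can be written as pairs $(\alpha_i,\beta_i)$ of integers, with two nodes adjacent exactly when they agree in a coordinate. For $t,\tau>0$, put
$$\mathbf z_i=\operatorname{softmax}\Big(\tau\mathbf c+\sqrt2\,t\alpha_i(\mathbf e_a-\mathbf e_b)+\sqrt2\,t\beta_i(\mathbf e_{a'}-\mathbf e_{b'})\Big),\qquad\gamma_i=\frac t2-\log z_i^S.$$
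Both perturbations sum to zero over $S$ and over $S'$, so $z_i^S=z_i^{S'}$. Deleting $S$ removes the first perturbation and keeps the second, and deleting $S'$ does the reverse. Hence
$$D_S(\mathbf z_i,\mathbf z_j)=2t|\beta_i-\beta_j|,\qquad D_{S'}(\mathbf z_i,\mathbf z_j)=2t|\alpha_i-\alpha_j|.$$
For every other $S''\in\mathcal F$, the ratio $z_i^{S''}/z_i^S$ tends to zero as $\tau\to\infty$. Therefore
$$\Lambda_{ij}\to e^{t-2t|\alpha_i-\alpha_j|}+e^{t-2t|\beta_i-\beta_j|}.$$
The limit is at least $e^t$ on edges and at most $2e^{-t}$ on non-edges. Letting $t\to\infty$ gives $\mathcal L^\star_{\mathcal F}(G)=0$.

Finally, there are arbitrarily large cubic bipartite graphs with second adjacency eigenvalue at most $2\sqrt2$ (Marcus et al., 2015). Their line graphs are $4$-regular, with second eigenvalue at most $1+2\sqrt2$. The easy direction of Cheeger's inequality gives $\phi\ge(3-2\sqrt2)/8$. □

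## D GRIDS, EXPANDERS AND RANKING

*Proof of Theorem 4.1.* Join each ordered pair of grid points by the path that corrects the coordinates in order. Each directed edge lies on at most $\ell^{q+1}/4$ of these paths. For $|U|\le N/2$, counting the paths that leave $U$ gives $e(U,V\setminus U)\ge2|U|/\ell$, so $\phi\ge1/(q\ell)$. Since $m\ge\ell^q/2$ and $\Delta\le2q$, the lower bound follows from (7) and $\mathcal L\ge0$.

For the upper bound, let $d'=\min\{d,q\}$ and let $\mathbf x_i$ consist of the first $d'$ coordinates of node $i$. Use the odds $\ell^{d'-q}e^{-\|\mathbf x_i-\mathbf x_j\|}$. Each edge costs at most $\log(1+e\,\ell^{q-d'})$. Each position is shared by $\ell^{q-d'}$ nodes, so the non-edges at one node cost at most $\sum_{\mathbf v\in\mathbb Z^{d'}}e^{-\|\mathbf v\|}=O(1)$. Now apply (4). □

*Proof of Theorem 4.2.* We use a likelihood version of the random embedding of Frankl & Maehara (1988). Let $d=K-2$, and let $\mathbf Y$ be the adjacency matrix. Draw each of the $d$ coordinates of $(\mathbf x_i)_{i\in V}$ independently from the centred Gaussian with covariance $\frac12(\mathbf I+\mathbf Y/\Delta)$, which is positive semidefinite.

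Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$. Its mean satisfies $\bar\chi\ge\sqrt{d/2}$. The distance $\|\mathbf x_i-\mathbf x_j\|$ is distributed as $\chi$ on non-edges and as $\theta\chi$ on edges, where $\theta=\sqrt{1-1/\Delta}\le1-1/(2\Delta)$. Gaussian concentration gives $\mathbb E\,e^{\lambda(\chi-\bar\chi)}\le e^{\lambda^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5).

Put $\beta=\bar\chi/(4\Delta)$, and take the distance model
$$\Lambda_{ij}=N^{-1}\exp\big(-\beta^2/2+\beta\bar\chi-\beta\|\mathbf x_i-\mathbf x_j\|\big).$$
On non-edges, $\mathbb E\Lambda_{ij}\le1/N$. On edges,
$$\mathbb E\Lambda_{ij}^{-1}\le N\exp\big(\beta^2-\beta\bar\chi/(2\Delta)\big)=Ne^{-\beta^2}.$$
By Jensen's inequality and $m\ge N-1$, the expected loss is at most $\log(1+Ne^{-\beta^2})+\frac12$. Since $\beta^2\ge d/(32\Delta^2)$, the stated bound follows from (4). Combining it with (8) gives the order $\Theta(\log N)$. □

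*Proof of Proposition 4.3.* By Vizing's theorem, the edges split into $\Delta+1$ matchings. Choose integers $\alpha_{ia}$ so that, for $i\ne j$, we have $\alpha_{ia}=\alpha_{ja}$ exactly when $ij$ lies in matching $a$. Put
$$\mathbf z_i=\operatorname{softmax}\Big(\sqrt2\,t\sum_{a=1}^{\Delta+1}\alpha_{ia}(\mathbf e_{2a-1}-\mathbf e_{2a})\Big).$$
Then $z_i^S$ is the same for all $S\in\mathcal F$. With $\gamma_i=t/2-\log z_i^S$, the odds are $\Lambda_{ij}=\sum_ae^{t-2t|\alpha_{ia}-\alpha_{ja}|}$. They are at least $e^t$ on edges and at most $(\Delta+1)e^{-t}$ on non-edges. Let $t\to\infty$. □

**Ranking the square grid.** Take ACE with $K=3$ and zero activities. Give grid point $(a,b)$ the composition $\operatorname{softmax}(\varepsilon(a+b/2,\ b,\ 0))$. For two nodes with offset $(a,b)$, write $\mathbf v=(a+b/2,\ b,\ 0)$. Their three complement distances sum to $\sqrt2\,\varepsilon(\max\mathbf v-\min\mathbf v)$, and $\sum_kz_{ik}z_{jk}=\frac13+O(\varepsilon^2)$. For fixed $\ell$, therefore,
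$$\Lambda_{ij}=\frac13-\frac{\sqrt2\,\varepsilon}9(\max\mathbf v-\min\mathbf v)+O(\varepsilon^2).$$
The range $\max\mathbf v-\min\mathbf v$ equals $1$ for the offsets $(\pm1,0)$ and $(0,\pm1)$, and is at least $\frac32$ for every other nonzero offset. For small $\varepsilon$, every edge is ranked above every non-edge.
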